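\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathcal{R}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title{A Short Analysis of the Imitation Strategy\\ on Cycles and Complete Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under synchronous proportional imitation, players on the vertices of a graph repeatedly play a two-player game with their neighbours and copy those who earn more. Cooper, Dyer and Mohanaraj classified the outcome on the $n$-vertex cycle, for fixed normalised payoffs $-1\le S\le 1$, $0\le T\le 2$ and independent random initial strategies of constant density. We give a short proof of their classification. With high probability, defection takes over in time $O(\log n)$ if $T>S+1$. Cooperation takes over in time $O(n)$ if $(S+1)/2<T<S+1$, and in time $O(\log n)$ if $T<(S+1)/2$. The difficult middle range reduces to one drift inequality for a single run of cooperators. This also closes a gap in the original argument. We add short proofs for the two boundary lines when $|S|<1$, and for the complete graph, where we correct the statement for the Snowdrift game $S>0$, $T>1$.
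\end{abstract}

\section{Introduction}

Evolutionary game theory asks which strategies survive when successful behaviour is copied. The basic test cases are symmetric games with two strategies, \emph{Cooperate} and \emph{Defect}. If mutual cooperation is scaled to pay $1$ and mutual defection to pay $0$, as in~\cite{SPL}, the row player receives
\[
\begin{array}{l|cc}
 & \textit{Cooperate} & \textit{Defect}\\ \hline
\textit{Cooperate} & 1 & S\\
\textit{Defect} & T & 0
\end{array}
\qquad (-1\le S\le 1,\ \ 0\le T\le 2).
\]
This square of parameters contains the Prisoner's Dilemma ($S<0$, $T>1$), the Stag Hunt ($S<0$, $T<1$), the Snowdrift game ($S>0$, $T>1$) and the Harmony game ($S>0$, $T<1$).

Nowak and May~\cite{NM} found by simulation that local interaction can protect cooperators, and many update rules have since been tried on graphs. Proportional imitation was given a decision-theoretic basis by Schlag~\cite{Sch}, and its synchronous form was simulated in~\cite{SPL}. Ohtsuki and Nowak~\cite{ON} computed fixation probabilities for asynchronous rules on the cycle.

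Cooper, Dyer and Mohanaraj~\cite{CDM} analysed the synchronous rule on cycles and complete graphs. Their main result for the cycle, Theorems~1--3 of their paper, gives the winning strategy and a bound on the time it needs. The proof divides the payoffs into six regions and uses some seventeen lemmas. In the two hardest regions it estimates separately the time for runs of cooperators to grow, to merge, and to die out or become long. It also relies on the claim that a run of four cooperators cannot be destroyed, which is not correct (see Section~\ref{sec:discussion}). We know of no later proof.

Here we prove that result with three lemmas, two of which are routine. The third follows one long run of cooperators. We add to its length a bounded correction, determined by the two adjacent runs of defectors, and show that the sum has positive drift whatever the rest of the cycle looks like. This one inequality shows both that the run is likely to survive and that it fills the cycle in linear time.

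The general method is not new. Martingale arguments for the boundary of a cluster have been applied to other, continuous-time, spatial models of cooperation by Evilsizor and Lanchier~\cite{EL}, Foxall and Lanchier~\cite{FL}, and Czuppon and Pfaffelhuber~\cite{CP}. Bounding the speed of a boundary through a few nearby sites is familiar from the contact process~\cite{ZG}, and the passage from drift to an exponential supermartingale is standard~\cite{Haj}. Our contribution is the correction that makes this work for the present rule. From~\cite{CDM} we keep the language of runs, the permanent patterns in the easy ranges, and the use of a second moment for the Snowdrift game.

Section~\ref{sec:prelim} defines the process. Section~\ref{sec:cycle} treats the cycle, and Section~\ref{sec:complete}, which is independent of it, treats the complete graph. Section~\ref{sec:discussion} explains where we depart from~\cite{CDM}, and Section~\ref{sec:conclusion} concludes.

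\section{Preliminaries}\label{sec:prelim}

Each of the $n$ vertices of a $d$-regular graph is a cooperator, written $1$, or a defector, written $0$. In each generation a vertex $v$ plays all its neighbours and collects a total payoff $P_v$. All vertices then update simultaneously and independently. Vertex $v$ picks a uniformly random neighbour $w$, and adopts the strategy of $w$ with probability
\[
\frac{\max\{0,P_w-P_v\}}{d\alpha},\qquad\text{where }\alpha=\max\{T,1\}-\min\{S,0\}.
\]
A \emph{steady state} is a configuration that cannot change.

Throughout, $S\in[-1,1]$ and $T\in[0,2]$ are fixed. Implied constants may depend on them and on the initial density. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$. We use Markov's inequality and, outside the proofs of Theorems~\ref{thm:defect}--\ref{thm:low}, the Chernoff bound
\begin{equation}\label{eq:chernoff}
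\Pr(B\le\mu/2)\le e^{-\mu/8}\qquad\text{for $B$ binomial with mean $\mu$.}
\end{equation}

\section{Imitation on the cycle}\label{sec:cycle}

A \emph{c-run} is a maximal interval of cooperators, and a \emph{d-run} is a maximal interval of defectors. A run of length one is a \emph{singleton}.

\medskip\noindent\textbf{Initial configuration.} In the three theorems below, the vertices start as cooperators independently, with a constant probability $p_{\mathrm c}\in(0,1)$.

\begin{thm}\label{thm:defect}
If $T>S+1$, then w.h.p.\ all players defect after $O(\log n)$ generations.
\end{thm}

\begin{thm}\label{thm:middle}
If $\frac{S+1}{2}<T<S+1$, then w.h.p.\ all players cooperate after $O(n)$ generations.
\end{thm}

\begin{thm}\label{thm:low}
If $T<\frac{S+1}{2}$, then w.h.p.\ all players cooperate after $O(\log n)$ generations.
\end{thm}

\subsection{Analysis}

Strategies change only across an edge joining a cooperator to a defector. The payoffs at the ends of such an edge are as follows.
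\[
\begin{array}{l|cc}
 & \text{singleton} & \text{not a singleton}\\ \hline
\text{cooperator} & 2S & S+1\\
\text{defector} & 2T & T
\end{array}
\]
Note that $2S\le S+1$ and $T\le 2T$. A vertex copies a given better-paid neighbour with probability equal to the payoff difference divided by $4\alpha$. This is at most $\frac12$.

Our first lemma bounds the time taken by anything that spreads and never retreats.

\begin{lem}\label{lem:spread}
Suppose that in each configuration certain vertices are called \emph{settled}, and that settled vertices stay settled. Suppose that, from any configuration, each neighbour of a settled vertex is settled $j$ generations later with probability at least $r$, where $j$ and $r>0$ are constants. If every vertex starts within distance $O(\log n)$ of a settled vertex, then w.h.p.\ all vertices are settled after $O(\log n)$ generations.
\end{lem}

\begin{proof}
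Let $D_t$ be the distance from a fixed vertex to the settled set at time $jt$. It never increases, and while positive it decreases with probability at least $r$. Hence $\E[2^{D_{t+1}}-1]\le(1-r/2)\,\E[2^{D_t}-1]$, and so $\Pr(D_t>0)\le 2^{D_0}(1-r/2)^t$. This is at most $n^{-2}$ for some $t=O(\log n)$. Now sum over the vertices.
\end{proof}

\subsubsection{Properties of the initial configuration}

\begin{lem}\label{lem:initial}
Fix a binary word $w$. W.h.p.\ every vertex of the initial configuration is within distance $O(\log n)$ of a copy of $w$, and there are $\Omega(\log n)$ consecutive cooperators.
\end{lem}

\begin{proof}
Consider a word of length $k$ and probability $\pi$. By looking at disjoint blocks, we see that an interval of length $L$ misses it with probability at most $e^{-\pi\lfloor L/k\rfloor}$. For the first claim, let $L$ be a large multiple of $\log n$ and sum over the $n$ intervals. For the second, take $L=n$ and the word of $k=\lfloor \log n/(2\log(1/p_{\mathrm c}))\rfloor$ ones, which has $\pi\ge n^{-1/2}$.
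\end{proof}

\subsubsection{Emergence of defection}

\begin{proof}[Proof of Theorem~\ref{thm:defect}]
A defector earns at least $T-S-1>0$ more than any adjacent cooperator. So defectors never switch, and a cooperator next to one switches with probability at least $(T-S-1)/(4\alpha)$. Call the defectors settled, and apply Lemmas~\ref{lem:spread} and~\ref{lem:initial} with $j=1$ and $w=0$.
\end{proof}

\subsubsection{Emergence of cooperation}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Call a cooperator settled if it is not a singleton. It earns at least $S+1-2T>0$ more than any adjacent defector. So settled vertices stay settled, and a defector next to one becomes settled with probability at least $(S+1-2T)/(4\alpha)$. Apply Lemmas~\ref{lem:spread} and~\ref{lem:initial} with $j=1$ and $w=11$.
\end{proof}

Now assume that $\frac{S+1}{2}<T<S+1$, and put
\[
p=\frac{S+1-T}{4\alpha},\qquad q=\frac{2T-S-1}{4\alpha},\qquad
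\eta=\frac p8,\qquad \lambda=\frac{\eta\min\{p,q\}}{4}.
\]
Then $0<p,q\le\frac12$. The end of a long c-run advances into a non-singleton d-run with probability $p$, but retreats from a singleton with probability $q$.

The idea is to measure the c-run up to the \emph{midpoint} of the adjacent d-run, counting at most three defectors. The cooperator beyond that d-run earns no more than the one on our side, so on average the midpoint does not move towards us. It moves strictly away when the d-run has length two, since that run may vanish. A small bonus $\eta$ at length two shares this gain among the other lengths. We therefore define the nondecreasing function
\[
h(0)=h(1)=0,\qquad h(2)=\tfrac12+\eta,\qquad h(\ell)=1\quad(\ell\ge3).
\]
Let $\R$ be a c-run of length $k<n$, whose adjacent d-runs have lengths $\ell^-$ and $\ell^+$. These may be the same d-run. The \emph{weight} of $\R$ is
\[
W(\R)=k+h(\ell^-)+h(\ell^+),
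\]
so $k\le W(\R)\le k+2$. A c-run filling the cycle has weight $\infty$.

If $k\ge3$, the interior vertices of $\R$ see only cooperators, so they still cooperate in the next generation. The c-run that then contains them is the \emph{successor} $\R'$ of $\R$.

\begin{lem}\label{lem:drift}
In any configuration, a c-run $\R$ of length $k$ with $3\le k<n$ satisfies
\[
\E\big[e^{-\lambda W(\R')}\big]\le(1-4\lambda^2)\,e^{-\lambda W(\R)}.
\]
\end{lem}

\begin{proof}
Unroll the cycle into a periodic configuration on $\mathbb Z$. Let the d-run to the right of $\R$ begin at $u$ and have length $\ell$, and put $y=u+h(\ell)$. Primes denote the same quantities for $\R'$, with $y'=\infty$ if $\R'$ fills the cycle. The change in weight is $y'-y$ plus the corresponding change at the left end. We bound $y'-y$ below by a function $\xi$ of two indicators $I$ and $J$. They record the updates of two distinct vertices, so they are independent.

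\emph{Suppose $\ell=1$.} The defector $u$ earns $2T>S+1$, so it does not switch. Let $I$ and $J$ indicate that $u-1$ and $u+1$ switch. The first earns $S+1$ and the second at most $S+1$, so $\E I=q$ and $\E J\ge q$. We have $u'=u-I$ and $\ell'\ge1+I+J$. Hence
\[
y'-y\ \ge\ \xi:=-I+h(1+I+J).
\]

\emph{Suppose $\ell\ge2$.} The cooperator $u-1$ earns $S+1>T$, so it does not switch. Let $I$ and $J$ indicate that the end defectors $u$ and $u+\ell-1$ switch. Then $\E I=p$ and $\E J\le p$, since $u+\ell$ earns at most $S+1$. If $\ell-I-J\ge1$, then $u'=u+I$ and $\ell'\ge\ell-I-J$. Otherwise $\ell=2$, $I=J=1$ and $y'\ge u+2$. In both cases $y'\ge u+I+h(\ell-I-J)$. With $L=\min\{\ell,3\}$, this gives
\[
y'-y\ \ge\ \xi:=I+h(L-I-J)-h(L).
\]

The first $\xi$ is nondecreasing in $J$, and the second is nonincreasing in $J$. So in both cases $\E\xi$ is least when $\E J=\E I$. The values of $\xi$ are these.
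\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc|c}
(I,J) & (0,0) & (1,0) & (0,1) & (1,1) & \E\xi\text{ when }\E J=\E I\\ \hline
\ell=1 & 0 & -\frac12+\eta & \frac12+\eta & 0 & 2\eta q(1-q)\\
\ell=2 & 0 & \frac12-\eta & -\frac12-\eta & \frac12-\eta & \frac12p^2-2\eta p+\eta p^2\\
\ell\ge3 & 0 & \frac12+\eta & -\frac12+\eta & 0 & 2\eta p(1-p)
\end{array}
\]
Since $p,q\le\frac12$ and $\frac12p^2=4\eta p$, every row gives $\E\xi\ge\eta\min\{p,q\}=4\lambda$ and $|\xi|\le1$.

Let $\zeta$ be the sum of the variables $\xi$ for the two ends of $\R$, which need not be independent. Then $W(\R')\ge W(\R)+\zeta$, where $\E\zeta\ge8\lambda$ and $|\zeta|\le2$. As $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $\E[e^{-\lambda\zeta}]\le1-8\lambda^2+4\lambda^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:middle}]
Start with a c-run $\R_0$ of length $k\ge3$. Follow its successors $\R_1,\R_2,\dots$ until the first time $\tau$ at which the run fills the cycle or has length at most two. Put $Y_t=e^{-\lambda W(\R_t)}$, so that $Y_0\le e^{-\lambda k}$. By Lemma~\ref{lem:drift} and induction on $t$,
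\[
\E[Y_{\min\{t,\tau\}}]\le e^{-\lambda k}
\qquad\text{and}\qquad
\E[Y_t\mathbf 1_{\{\tau>t\}}]\le e^{-\lambda k-4\lambda^2t}.
\]
Take $t=\lceil n/(2\lambda)\rceil$, and apply Markov's inequality to both bounds. A run of length at most two has weight at most $4$. So the probability of stopping at such a run by time $t$ is at most $e^{-\lambda(k-4)}$. If $\tau>t$, then $W(\R_t)\le n+1$. So $\Pr(\tau>t)\le e^{\lambda(n+1-k)-4\lambda^2t}\le e^{-\lambda n}$. Therefore
\begin{equation}\label{eq:main}
\Pr\big(\text{some player defects at time }\lceil n/(2\lambda)\rceil\big)\ \le\ e^{-\lambda(k-4)}+e^{-\lambda n}.
\end{equation}
By Lemma~\ref{lem:initial}, w.h.p.\ we can choose $\R_0$ with $k=\Omega(\log n)$.
\end{proof}

\subsubsection{Borders}

The proof of the main result is complete. Two lines of payoffs remain, and on them the strategies coexist, as in \cite[Theorems~5 and~6]{CDM}.

\begin{thm}\label{thm:borders}
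Let $|S|<1$, and let $T=S+1$ or $T=\frac{S+1}{2}$. From the random initial configuration, w.h.p.\ a steady state containing both strategies is reached in $O(\log n)$ generations. If $T=S+1$, it has no singletons and no more cooperators than at the start. If $T=\frac{S+1}{2}$, all its d-runs and none of its c-runs are singletons.
\end{thm}

\begin{proof}
Let $T=S+1$, so that $2S<S+1=T<2T$. Defectors never switch. Call a c-run active if it is a singleton or touches a singleton defector. An inactive run never changes and never becomes active. An active run loses a vertex with probability at least $\min\{T,1-S\}/(4\alpha)$. This happens at most three times: once at each end to a singleton defector, which then ceases to be a singleton, and once when the run is itself a singleton. By~\eqref{eq:chernoff} and a union bound, w.h.p.\ no run is active after $O(\log n)$ generations. The word $001100$ never changes, and w.h.p.\ it occurs initially.

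Let $T=\frac{S+1}{2}$, so that $2S<S+1=2T$ and $T<S+1$. Call a vertex settled if it is a non-singleton cooperator or the middle of $11011$. Settled vertices stay settled. Up to reflection, an unsettled neighbour of a settled vertex is the third vertex of $1100$ or of $11010$. In the first case it settles in one generation with probability bounded below. In the second, the first four vertices become $1100$ with probability bounded below. Apply Lemmas~\ref{lem:spread} and~\ref{lem:initial} with $j=2$ and $w=11011$. This word never changes, so both strategies survive.
\end{proof}

\subsection{Summary}

In the notation of~\cite{CDM}, Theorem~\ref{thm:defect} covers region A, Theorem~\ref{thm:middle} covers regions B and C, and Theorem~\ref{thm:low} covers regions D, E and F. The lines $T=S$ and $T=2S$, which separate some of these regions, need no special treatment.

\section{Imitation on the complete graph}\label{sec:complete}

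Let $X_t$ be the number of cooperators in $K_n$ at time $t$. When $X_t=k$ with $0<k<n$, a cooperator's payoff exceeds a defector's by
\[
g(k)=nS-1-k(S+T-1).
\]
Only the worse-paid players can switch. They do so independently, each with probability $i\,|g(k)|/((n-1)^2\alpha)$, where $i$ is the number of better-paid players.

\begin{thm}\label{thm:fast}
Let $X_0=\theta n$ with $0<\theta<1$, and let $\varphi,\varepsilon>0$.
\begin{enumerate}
\item[(a)] Suppose $g(k)\ge\varphi\alpha(n-1)$ at $k=X_0$ and at $k=n-1$. Then $\Pr(X_t\ne n)\le\varepsilon$ for $t\ge\frac1{\varphi\theta}\log\frac{n(1-\theta)}{\varepsilon}$.
\item[(b)] Suppose $-g(k)\ge\varphi\alpha(n-1)$ at $k=1$ and at $k=X_0$. Then $\Pr(X_t\ne0)\le\varepsilon$ for $t\ge\frac1{\varphi(1-\theta)}\log\frac{n\theta}{\varepsilon}$.
\end{enumerate}
\end{thm}

\begin{proof}
In (a), the inequality holds for all $k$ between $X_0$ and $n-1$, because $g$ is affine. So no cooperator ever switches, and in each generation each defector switches with probability at least $\varphi\theta$. Hence $\Pr(X_t\ne n)\le n(1-\theta)e^{-\varphi\theta t}$. For (b), exchange the two strategies.
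\end{proof}

For fixed $\theta$ and large $n$, parts (a) and (b) apply whenever $\varphi\alpha$ is less than, respectively,
\[
\min\{\theta(1-S-T)+S,\ 1-T\}
\qquad\text{and}\qquad
\min\Big\{\theta(S+T-1)-S,\ \frac{T}{n-1}-S\Big\}.
\]
This gives Theorems~9 and~10 of~\cite{CDM}. We turn to the Snowdrift game.

\begin{thm}\label{thm:snow}
Let $S>0$ and $T>1$, and put $m=(nS-1)/(S+T-1)$. For large $n$, the following hold for every $X_0$ with $0<X_0<n$.
\begin{enumerate}
\item[(a)] For any constant $K$, with probability at least $1-n^{-K}$ we have $|X_t-m|<1$ at some time $t=O(\log n)$. If $m$ is an integer, the process then stays at $m$ forever.
\item[(b)] For $z>0$, once the process is within distance $z$ of $m$, it stays so for $t$ further generations with probability at least $1-t2^{-z}$. Also, $\Pr(X_t\in\{0,n\})\le t2^{-\Omega(n)}$.
\item[(c)] If $m$ is at distance $\nu>0$ from the nearest integer, then w.h.p.\ the process reaches $0$ or $n$ within $(n/\nu)^{O(n)}$ generations. For rational $S$ and $T$ this is $n^{O(n)}$.
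\end{enumerate}
\end{thm}

\begin{proof}
Here $\alpha=T$ and $g(k)=(S+T-1)(m-k)$, and both $m$ and $n-m$ are $\Theta(n)$. Put $s=(S+T-1)/T\in(0,1]$. From a state $k$ at distance $Z=|k-m|$, the process moves in the direction of $m$ by a binomial amount $B$, whose mean is
\[
\mu=\rho Z,\qquad\text{where }\rho=\frac{s\,k(n-k)}{(n-1)^2}\le\frac13\quad(n\ge8).
\]
Thus $\E[2^B]\le e^\mu\le2^Z$. So the probability of overshooting $m$ by at least $z$ is
\begin{equation}\label{eq:overshoot}
\Pr(B\ge Z+z)\le2^{-z}.
\end{equation}
Leaving $[m-z,m+z]$ requires such an overshoot, and reaching $0$ or $n$ requires one with $z=\min\{m,n-m\}$. This proves (b).

For (a), let $z_0=\frac12\min\{m,n-m\}$ and $M=[m-z_0,m+z_0]$. If $0<k<m-z_0$, then $\mu\ge ck$ for a constant $c>0$. The number of cooperators cannot fall there, and by~\eqref{eq:chernoff} it is multiplied by at least $1+c/2$ with probability at least $1-e^{-c/8}$. It takes $O(\log n)$ such successes to pass $m-z_0$. By~\eqref{eq:chernoff} again, they occur within $O(\log n)$ generations, except with probability $n^{-K-1}$. The same argument applies to the number of defectors if $k>m+z_0$. By~\eqref{eq:overshoot}, the probability of jumping over $M$ or leaving it during $O(\log n)$ generations is $2^{-\Omega(n)}$.

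In $M$, the factor $\rho$ is bounded below by a positive constant. While $Z\ge1$, the next distance $Z'=|Z-B|$ satisfies
\[
\E[Z'^2]\le(Z-\mu)^2+\mu\le\big(1-\rho(1-\rho)\big)Z^2.
\]
So the probability of remaining in $M$ with $Z\ge1$ for $t$ generations is at most $n^2e^{-\Omega(t)}$. Since $g(m)=0$, this proves (a).

For (c), in any state other than $0$ and $n$, all the worse-paid players switch together with probability at least $(s\nu/n^2)^n$. If $S$ and $T$ are rational, then $m$ has a bounded denominator, so $\nu$ is bounded below.
\end{proof}

\begin{rem}\label{rem:window}
Suppose $X_0/n$ is bounded away from $0$ and $1$, and let $z=n^{1/2+\varepsilon}$ with $0<\varepsilon<\frac12$. Then $\rho$ is bounded below as the process approaches the window $m\pm z$. By~\eqref{eq:chernoff} and~\eqref{eq:overshoot}, each such generation enters the window or shrinks $Z$ by a constant factor without crossing $m$, except with probability $e^{-\Omega(z)}$. So the window is reached in time $O(\log n)$ with failure probability $e^{-\Omega(z)}$.
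\end{rem}

\section{Discussion}\label{sec:discussion}

The proof of Theorem~2 in~\cite{CDM} rests on their Lemma~11, which asserts that a c-run of length at least four is never deleted. However, when $\frac{S+1}{2}<T<S+1$, the transitions
\[
11011\ \longrightarrow\ 10011\ \longrightarrow\ 10111
\]
have positive probability, and they move a singleton defector one place to the left. Suppose this defector lies between two different c-runs of length at least two. Repeating the transitions reduces the left run to a singleton, which can then be deleted. So no length guarantees survival. The theorem is nevertheless true, because by~\eqref{eq:main} the risk is exponentially small in the length of the run.

Theorem~\ref{thm:snow} improves the time to reach an integer $m$ from $O(\log n\log\log n)$, in \cite[Theorem~11]{CDM}, to $O(\log n)$. It also differs from that statement in three necessary ways.
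\begin{itemize}
\item We exclude $T=1$. In that case $m=n-1/S$, and the mean step at distance $O(n^{1/2+\varepsilon})$ from $m$ is only $O(n^{2\varepsilon})$. For $\varepsilon<\frac12$, logarithmic time is then not enough to reach the window $m\pm n^{1/2+\varepsilon}$.
\item The failure probability in (a) is polynomially small, not exponentially small. This cannot be improved in general, since from $X_0=1$ nothing happens for $t$ generations with probability at least $4^{-t}$. Remark~\ref{rem:window} recovers the stronger kind of bound for reaching the window from a start of constant density.
\item The bound in (c) depends on $\nu$. The state nearest to $m$ is left with probability at most $\nu$ in each generation.
\end{itemize}

\section{Conclusions and open problems}\label{sec:conclusion}

Off the two border lines, the behaviour of the cycle from a random start comes from two mechanisms. Either a permanent pattern spreads, or a single long run of cooperators gains weight on average. Short runs and mergers need no separate analysis.

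Following one run gives only a linear time bound, although a random start contains many long runs that grow at the same time. We expect that $O(n)$ in Theorem~\ref{thm:middle} can be replaced by $O(\log n)$, but we have not proved this. It would also be interesting to know whether a similar boundary correction exists on trees or grids.

\end{document}
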